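# Classification of High-Rank Regression Designs in Which Least Squares Can Be Improved under Every Finite-Variance I.I.D. Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks for which fixed designs a single estimator can have a strictly smaller mean square error than ordinary least squares (OLS) for all coefficients and all error distributions. The model has an intercept, which is included in the loss. The errors are independent and identically distributed with mean zero and finite positive variance, and may be skewed or discrete. We answer the question for every design whose rank is at least an absolute constant $m_0$, which we do not compute. Such an estimator exists except in five cases: the design is saturated, its residuals come only from one, two or three duplicated design points, or its only residual contrast is $y_1+y_2-y_3-y_4$. In these five cases, whatever the rank, an estimator that is never worse than OLS equals OLS almost everywhere. In all other cases we give an improved estimator in closed form, up to two small constants that do not depend on the data. It needs no bound on the leverages and can work with one residual degree of freedom, although its gain may be very small. For some designs an improvement exists, but no generalized ridge regression tuned by $C_p$ or generalized cross-validation achieves one.

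**Key words:** Admissibility, Generalized ridge regression, High-dimensional explanatory variables, Linear regression model, Nonnormality, Residual degrees of freedom, Stein effect.

**MSC 2020 subject classifications:** Primary 62J07, Secondary 62C15.

## 1. Introduction

Let $y$ be a vector of $n$ responses, and let $X$ be a nonstochastic $n\times k$ matrix of rank $m$ with centered columns. We study the model

$$y=\mu 1_n+X\beta+\varepsilon, \tag{1.1}$$

in which $\varepsilon_1,\dots,\varepsilon_n$ are independent and identically distributed with mean $0$ and variance $\sigma^2\in(0,\infty)$. Nothing else is known about their distribution. The number of residual degrees of freedom is $\nu=n-m-1$.

Hoerl and Kennard (1970) introduced ridge regression and generalized ridge regression (GRR) in order to obtain a smaller mean square error (MSE) than ordinary least squares (OLS). Their proof that suitable ridge parameters exist uses only two moments of the errors. However, those parameters depend on $\beta$ and $\sigma^2$, and so must be chosen from the data. Yanagihara (2013) solved the minimization of the generalized cross-validation (GCV) criterion for GRR explicitly. His motive was that the $C_p$ criterion needs a good variance estimate, which is lacking when $\nu$ is small. He applied the solution to saturated designs and compared it with OLS in normal simulations. This leads to a more basic question. Under (1.1) alone, how much residual information does *any* method need in order to guarantee an improvement on OLS?

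For normal errors, $m\ge3$ and $\nu\ge1$ are enough (James & Stein, 1961; see Strawderman, 1978, for GRR). Domination that is uniform over spherically symmetric errors is also known (Cellier *et al.*, 1989), but independent spherical errors are necessarily normal. Brown (1966) treated known error distributions, and Shinozaki (1984) gave dominating estimators in terms of known second and fourth moments. Ullah *et al.* (1983) studied shrinkage in nonnormal regression by asymptotic expansions. Fathi *et al.* (2022) obtained risk bounds for nonnormal shrinkage under conditions on Stein kernels or zero-bias transforms. These works do not determine which designs permit an improvement over the whole model (1.1).

In this paper, we determine those designs among all designs with $m\ge m_0$, where $m_0$ is an absolute constant. There are exactly five exceptional residual spaces. The answer is not a function of $\nu$. For instance, in an otherwise saturated design, observing three points twice does not permit an improvement, whereas observing one point three times does. The result concerns the existence of a uniform improvement. We do not compute $m_0$, we do not classify the designs of smaller rank, and we do not claim that the gain is large.

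Section 2 gives the definitions and four lemmas. Section 3 presents the classification, the improved estimator, and a limitation of GRR. Section 4 applies these results to nearly saturated designs. The proofs are collected in the Appendix.

## 2. Preliminaries

Let $\mathcal V$ be the column space of $(1_n,X)$, let $H$ be the orthogonal projection onto $\mathcal V$, and let $\mathcal R=\mathcal V^\perp$ be the residual space. Write $\eta=E[y]$. A *predictor* is a Borel map $\tilde y:\mathbb R^n\to\mathcal V$, and the OLS predictor is $Hy$. For a fixed positive definite operator $A$ on $\mathcal V$, define

$$\mathrm{MSE}(\tilde y)=E[(\tilde y-\eta)'A(\tilde y-\eta)].$$

The identity operator gives the usual MSE of a predictor. Another choice gives $E[(\tilde\mu-\mu)^2+\|\tilde\beta-\beta\|^2]$, with $\beta$ taken in the row space of $X$. We call $X$ *improvable* if one predictor satisfies $\mathrm{MSE}(\tilde y)<\mathrm{MSE}(Hy)$ for every $\eta\in\mathcal V$ and every error distribution allowed in (1.1).

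Let $e_i$ be the $i$th unit vector. A *contrast* is a vector whose entries sum to zero. Up to relabeling of the observations, a *pair* is the vector $e_1-e_2$, and a *quadruple* is the vector $e_1+e_2-e_3-e_4$. A pair belongs to $\mathcal R$ when two rows of $X$ coincide, and a quadruple does when four rows form a parallelogram. We call $X$ *exceptional* if $\mathcal R$ is one of the following five spaces:

- the zero space;
- the span of one, two or three pairs with disjoint supports;
- the span of one quadruple.

Throughout, $c$ and $C$ denote positive absolute constants, while $c_X$ and $C_X$ may depend on $X$ and $A$. Their values may change from line to line. We set $0/0=0$.

For a set $\mathcal I$ of observations, let $\mathcal R_{\mathcal I}$ consist of the vectors in $\mathcal R$ supported on $\mathcal I$. We say that $\mathcal I$ has *full rank* if the corresponding rows of $(1_n,X)$ have rank $m+1$. An improvement constructed from such a subset extends to the whole design, as follows (the proof is given in Appendix A):

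**Lemma 1.** *Let $\mathcal I$ have full rank, and let $\gamma\in\mathbb R^{\mathcal I}$ be a Borel function of $y_{\mathcal I}$ that is orthogonal to $\mathcal R_{\mathcal I}$. Suppose that, throughout the model (1.1),*

$$E\|\gamma\|^2<\infty,\qquad E[\varepsilon_{\mathcal I}'\gamma]>0,\qquad E\|\gamma\|^2\le C_XE[\varepsilon_{\mathcal I}'\gamma]. \tag{2.1}$$

*Then $\gamma$ is the restriction of a unique $\bar\gamma\in\mathcal V$. For every sufficiently small constant $\delta>0$, the predictor $Hy-\delta A^{-1}\bar\gamma$ has a strictly smaller MSE than $Hy$ throughout the model.*

Lemma 1 lets us reduce every design to a nearly saturated one. A *circuit* is a nonzero vector of $\mathcal R$ with minimal support. An examination of the circuits leaves four types (the proof is given in Appendix B):

**Lemma 2.** *Suppose that $X$ is not exceptional. Then there are a full-rank set $\mathcal I$, a subset $\mathcal N\subset\mathcal I$ with $|\mathcal N|\le8$, and a matrix $W$ with at most four columns, all in $\mathcal R_{\mathcal I}$, whose rows satisfy $\|W_i\|\le32$. After relabeling, one of the following holds:*

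*Type I. $W=w$ is one column spanning $\mathcal R_{\mathcal I}$, and $\mathcal N=\{1,2,3\}$. Moreover, $w_1=1$, $0<|w_2|\le1/32$ and $0<|w_3|\le1$.*

*Type II. $W=w$ is one column spanning $\mathcal R_{\mathcal I}$, and $\mathcal N=\{1,2,3\}$. Moreover, $w_1=1$, $-2/3\le w_2<1$ and $|w_2|,|w_3|\ge1/32$.*

*Type III. The columns of $W$ span $\mathcal R_{\mathcal I}$, and $\|W_i\|=1$ for $i\in\mathcal N$. The contrasts supported on $\mathcal N$ and orthogonal to the columns of $W$ form a space of dimension at least $3$. Either $W$ has one column or it vanishes outside $\mathcal N$.*

*Type IV. $W=(w,\tilde w)$ consists of two circuits, each a pair or a quadruple. Their supports are different, overlap, and have union $\mathcal N$. The space $\mathcal R_{\mathcal I}$ is spanned by pairs and quadruples supported on $\mathcal N$.*

To avoid moment assumptions, we condition on the unordered errors and use permutation moments, as Box and Watson (1962) did for regression tests. The formulas we need are standard (the proof is given in Appendix C):

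**Lemma 3.** *Let $\varepsilon$ be a uniformly random permutation of a fixed vector in $\mathbb R^p$, $p\ge3$. Put $\alpha_4=E[\varepsilon_1^4]$ and $\alpha_{22}=E[\varepsilon_1^2\varepsilon_2^2]\le\alpha_4$.*

(1) *If $f$ is a contrast with $W'f=0$ and $\sum_if_i\|W_i\|^2=0$, then $E[(f'\varepsilon)\|\zeta+W'\varepsilon\|^2]=0$ for every constant vector $\zeta$.*

(2) *If $f$ is any vector with $f_1=0$, then $E[\varepsilon_1^2(f'\varepsilon)^2]\le\{2\|f\|^2+(1_p'f)^2\}\alpha_{22}$.*

(3) *Suppose that $p\ge12$ and that $0$ is a median of the entries. Then, for all contrasts $f$ and $g$,*
$$E[(f'\varepsilon)^2(g'\varepsilon)^2]=\lambda_{22}\{\|f\|^2\|g\|^2+2(f'g)^2\}+\lambda_4\sum_if_i^2g_i^2,$$
*where $\alpha_{22}/64\le\lambda_{22}\le4\alpha_{22}$ and $-4\lambda_{22}\le\lambda_4\le8\alpha_4$.*

The impossibility results rest on a finite-difference form of the connection between admissibility and recurrence found by Brown (1971) (the proof is given in Appendix D):

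**Lemma 4.** *Let $\mathcal U\subset\mathcal V$ be a subspace of dimension at most $2$. For finitely many indices $a$, let $g_a:\mathcal V\to\mathcal V$ be Borel, and let $(u_{aj},d_{aj})_j$ be a nonempty finite family in $\mathcal V\times\mathcal U$ with $\sum_ju_{aj}=0$. If*

$$\sum_{a,j}\{\|g_a(\eta+d_{aj})\|^2+2u_{aj}'g_a(\eta+d_{aj})\}\le0$$

*for almost every $\eta\in\mathcal V$, then every $g_a$ vanishes almost everywhere.*

## 3. Main Results

### 3.1. Classification of the Improvable Designs

Our main result is the following theorem (the proof is given in Appendix G):

**Theorem 1.** *There is an absolute constant $m_0$ such that the following statements hold for the model (1.1) and every positive definite $A$:*

(1) *If $m\ge m_0$ and $X$ is not exceptional, then $X$ is improvable.*

(2) *Let $X$ be exceptional, of any rank. If $\mathrm{MSE}(\tilde y)\le\mathrm{MSE}(Hy)$ for all $\eta$ and all finitely supported error distributions, then $\tilde y=Hy$ for Lebesgue almost every $y$.*

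*Consequently, a design with $m\ge m_0$ is improvable if and only if it is not exceptional.*

The constant $m_0$ does not depend on $n$, on the eigenvalues of $X'X$, or on the leverages. In particular, part (1) covers designs that are arbitrarily close to exceptional ones. It also covers designs in which all but three observations have leverage one.

### 3.2. Explicit Form of the Improved Predictor

Take $\mathcal I$, $\mathcal N$ and $W$ from Lemma 2, and put $\mathcal G=\mathcal I\setminus\mathcal N$. In this subsection, all vectors are restricted to $\mathcal I$. Let $P_0$ be the orthogonal projection onto the contrasts supported on $\mathcal G$ that are orthogonal to the columns of $W$ and to $(\|W_i\|^2)_i$. Its rank is at least $|\mathcal G|-3$.

In Type III, let $P_1$ be the orthogonal projection onto the space of contrasts described in Lemma 2. In Type IV, let $f$ be obtained from $w$ by setting to zero its entries on the support of $\tilde w$. Let $a$ be the component of $f$ orthogonal to $\mathcal R_{\mathcal I}$.

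Define $s=Sy$ to be $w_3y_3$ in Types I and II, $P_1y/10$ in Type III, and $0$ in Type IV. Put

$$r=W'y,\qquad z=\|P_0y\|,\qquad D=z^2+\|s\|^2+\|r\|^2,\qquad \rho=\mathrm{tr}(W'W).$$

Notice that $r=W'\varepsilon$. The first ingredient of the predictor is a ridge-type shrinkage term,

$$\gamma_0=\frac{\|r\|^2}{z^2+\|s\|^2+\|r\|^2/\rho}\,P_0y. \tag{3.1}$$

The second is a correction supported on $\mathcal N$. With a small constant $\kappa>0$, it is

$$\gamma_1=\begin{cases}
r\left\{1-\left(1-\dfrac{r^2}{D}\right)^{1/4}\right\}\left(e_1-\dfrac{e_2}{w_2}\right)+\kappa\dfrac{r^3}{D}\left(e_1-\dfrac{e_3}{w_3}\right)&\text{(Type I)},\\[3mm]
\dfrac{r^3}{D}\left\{\dfrac{e_1-e_2/w_2}{1-w_2}+\kappa\left(e_1-\dfrac{e_3}{w_3}\right)\right\}&\text{(Type II)},\\[3mm]
\dfrac{\|r\|^2}{D}P_1y&\text{(Type III)},\\[3mm]
\dfrac{r_1(r_1^2-r_2^2)}{D}\,a&\text{(Type IV)}.
\end{cases} \tag{3.2}$$

Both vectors are orthogonal to $\mathcal R_{\mathcal I}$.

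The two terms have complementary roles. The shrinkage term gains when several errors have comparable size, but it may lose when one error is much larger than the rest. The correction is designed to gain in that situation. The use of nonlinear functions of residuals to improve on least squares under nonnormality is classical (see Kagan *et al.*, 1973). Here, the losses of the correction are paid for by the Stein effect in (3.1).

The next lemma quantifies the behavior of the correction. It uses an additional index $0$ with $W_0=0$. We write $\mathcal N_0=\mathcal N\cup\{0\}$ and assume that $1\in\mathcal N$ (the proof is given in Appendix E):

**Lemma 5.** *There is a $\kappa>0$, depending only on $X$, with the following property. Fix $\eta$ and the errors in $\mathcal G$, and let $(\varepsilon_i)_{i\in\mathcal N_0}$ be a uniformly random permutation of a fixed vector. Put*

$$\zeta=\sum_{i\in\mathcal G}\varepsilon_iW_i,\quad \Lambda=z^2+\|S\eta\|^2,\quad t=\varepsilon_1,\quad v^2=\|\zeta\|^2+\sum_{i\in\mathcal N_0\setminus\{1\}}\varepsilon_i^2.$$

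*Then*

$$E\Big[\sum_{i\in\mathcal N}(\varepsilon_i-\varepsilon_0)\gamma_{1i}\Big]\ge E\left[\frac{c\,zt^4}{(\Lambda+t^2)^{3/2}}+\frac{c_Xt^4}{\Lambda+t^2}-\frac{Ct^2v^2}{\Lambda+t^2+v^2}\right]. \tag{3.3}$$

Because $c$ and $C$ in (3.3) are absolute, a single value of $m_0$ serves for all designs. Combining the two terms gives the following theorem (the proof is given in Appendix F):

**Theorem 2.** *There is an absolute constant $m_0$ such that, if $m\ge m_0$ and $X$ is not exceptional, then*

$$\gamma=\gamma_0+|\mathcal I|^{3/4}\gamma_1$$

*satisfies (2.1). Hence, for a constant $\delta>0$ depending only on $X$ and $A$, the predictor $Hy-\delta A^{-1}\bar\gamma$ has a strictly smaller MSE than OLS throughout the model (1.1).*

### 3.3. Limitation of Predictors Based on the Residual Sum of Squares

A GRR predictor whose ridge parameters are chosen by $C_p$ or GCV depends on the data only through $Hy$ and $\mathrm{RSS}=\|y-Hy\|^2$. These statistics are sufficient under normality. In general, (3.2) uses more than these statistics, and this cannot be avoided. Let $n_*$ be the number of observations with $H_{ii}<1$. We have the following theorem (the proof is given in Appendix H):

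**Theorem 3.** *Suppose that $\nu\ge1$ and $n_*-\nu\le2$. Let $\tilde y$ be a Borel function of $(Hy,\mathrm{RSS})$ whose MSE never exceeds that of OLS in the model (1.1). Then $\tilde y=Hy$ for almost every $y$.*

For example, suppose that $\mathcal R$ is spanned by $e_1+e_2-2e_3$ and that $m\ge m_0$. This design is improvable by Theorem 1. By Theorem 3, no rule that computes ridge parameters from $Hy$ and RSS yields a uniform improvement.

## 4. Application to Nearly Saturated Designs

An exceptional design has $\nu\le3$ and $n_*\le6$. Hence Theorem 1 has the following consequence:

**Corollary 1.** *A design with $m\ge m_0$ is improvable if it has at least four residual degrees of freedom, or if at least seven observations have leverage less than one.*

When $k\ge n$, typically $m=n-1$. The design is then exceptional. Thus any method that differs from OLS on a set of positive Lebesgue measure is worse than OLS somewhere in (1.1).

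Suppose instead that the reduced model with $q$ principal components holds, as considered by Yanagihara (2013, Section 4). Corollary 1 shows that OLS in that model can be uniformly improved whenever $m_0\le q\le n-5$. The same holds for $m_0\le q\le n-2$ if a discarded left singular vector has at least seven nonzero entries.

Residual degrees of freedom can also be obtained by replication. Suppose that the distinct rows of $X$ are affinely independent, so that $\mathcal R$ consists of the contrasts among replicates. Table 1 lists the consequences of Theorems 1–3. For the last entry of its third row, notice that four duplicates give Type III with $\|r\|^2=2\,\mathrm{RSS}$.

**Table 1.** Uniform improvement on OLS in a saturated design with added replicates ($m\ge m_0$)

| Replication | $\nu$ | By some predictor | By a function of $(Hy,\mathrm{RSS})$ |
|---|---|---|---|
| None | $0$ | No | No |
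| One, two or three points observed twice | $1,2,3$ | No | No |
| Four points observed twice | $4$ | Yes | Yes |
| One point observed three or more times | $\ge2$ | Yes | No |

Under normality, every row with $\nu\ge1$ permits an improvement based on $(Hy,\mathrm{RSS})$. The distinctions among those rows are therefore due entirely to the unknown error distribution.

## Appendix

### A. Proof of Lemma 1

A vector supported on $\mathcal I$ is orthogonal to $\mathcal V$ exactly when it lies in $\mathcal R_{\mathcal I}$. Hence the restriction of $\mathcal V$ to $\mathcal I$ is the orthogonal complement of $\mathcal R_{\mathcal I}$. The restriction map is injective because $\mathcal I$ has full rank. Thus $\bar\gamma$ exists and is a fixed linear function of $\gamma$.

The errors outside $\mathcal I$ have mean zero and are independent of $\bar\gamma$. Therefore $E[(H\varepsilon)'\bar\gamma]=E[\varepsilon_{\mathcal I}'\gamma]$, and the difference of the two MSEs is

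$$-2\delta E[\varepsilon_{\mathcal I}'\gamma]+\delta^2E[\bar\gamma'A^{-1}\bar\gamma]\le-(2\delta-C_X\delta^2)E[\varepsilon_{\mathcal I}'\gamma].$$

This is negative for $0<\delta<2/C_X$. ∎

### B. Proof of Lemma 2

Any set $\mathcal J$ can be enlarged to a full-rank set $\mathcal I$ by successively adding rows that increase the rank. This creates no new linear relation, so $\mathcal R_{\mathcal I}=\mathcal R_{\mathcal J}$. We always take $\mathcal J$ to be the union of the supports of the chosen circuits. The space $\mathcal R_{\mathcal J}$ is spanned by the circuits supported on $\mathcal J$, and it is one-dimensional when $\mathcal J$ is the support of one circuit. Every circuit is a contrast, so a circuit with two nonzero entries is a multiple of a pair.

Suppose that some circuit has two nonzero entries whose ratio is at most $1/32$ in absolute value. Its largest entry in absolute value, its smallest nonzero entry, and any third nonzero entry give Type I.

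Otherwise, all such ratios lie between $1/32$ and $32$ in absolute value. If some ratio lies in $[-2/3,1)$, those two entries and any third nonzero entry give Type II.

In the remaining case, each circuit has one positive value and one negative value. Let their multiplicities be $j$ and $l$, ordered so that $j\le l$. Since the entries sum to zero, we have $j/l>2/3$.

- If $l\ge4$, normalize four equal entries to $1$ and take them as $\mathcal N$. This gives Type III.
- If $l\le3$, then $j=l$. For $j=l=3$, taking the whole support as $\mathcal N$ gives Type III with dimension $4$.

We may therefore assume that every circuit is a multiple of a pair or a quadruple. Two circuits with different overlapping supports give Type IV. If there are no such circuits, then $\mathcal R$ is spanned by disjoint pairs and quadruples. Since $X$ is not exceptional, we can choose four pairs, or a quadruple and a pair, or two quadruples. These choices give Type III with dimensions $3$, $3$ and $5$, respectively. ∎

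### C. Proof of Lemma 3

Expand $E[\prod_j(f_j'\varepsilon)]$ according to which indices coincide. By inclusion–exclusion, it is a linear combination of the quantities $\prod_B\sum_i\prod_{j\in B}f_{ji}$, one for each partition of the factors into blocks $B$. The coefficients depend only on the block sizes and on the law of $\varepsilon$.

In (1), the block containing $f$ contributes $\sum_if_i$, $\sum_if_iW_i$ or $\sum_if_i\|W_i\|^2$. All three vanish.

In (2), the expectation equals $\|f\|^2\alpha_{22}+\{(1_p'f)^2-\|f\|^2\}E[\varepsilon_1^2\varepsilon_2\varepsilon_3]$, and $|E[\varepsilon_1^2\varepsilon_2\varepsilon_3]|\le\alpha_{22}$.

In (3), the partitions with a singleton contribute zero, which gives the stated form. Taking $f$ and $g$ to be pairs yields

$$4\lambda_{22}=E[(\varepsilon_1-\varepsilon_2)^2(\varepsilon_3-\varepsilon_4)^2],\qquad 12\lambda_{22}+2\lambda_4=E[(\varepsilon_1-\varepsilon_2)^4]\in[4\lambda_{22},16\alpha_4].$$

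These imply $\lambda_{22}\le4\alpha_{22}$ and the bounds for $\lambda_4$. Given $\varepsilon_1$ and $\varepsilon_3$, the event $\{\varepsilon_1\varepsilon_2\le0,\ \varepsilon_3\varepsilon_4\le0\}$ has probability at least $\{(p/2-3)/p\}^2\ge1/16$. Hence $4\lambda_{22}\ge\alpha_{22}/16$. ∎

### D. Proof of Lemma 4

Each summand is at least $-\|u_{aj}\|^2$, so each $g_a$ is essentially bounded. If $\mathcal U=\{0\}$, the linear terms cancel and the conclusion follows.

Otherwise, by Fubini's theorem, we may work on one coset of $\mathcal U$. Multiply the inequality by $\varphi(\eta)^2$, where $\varphi$ is Lipschitz with compact support, and integrate. Writing $\varphi_{aj}=\varphi(\cdot-d_{aj})$ and using $\sum_ju_{aj}=0$, we obtain

$$\sum_a\int\|g_a\|^2\sum_j\varphi_{aj}^2\le-2\sum_{a,j}\int u_{aj}'g_a\,(\varphi_{aj}^2-\varphi_{a1}^2).$$

Notice that $|\varphi_{aj}^2-\varphi_{a1}^2|\le2|\varphi_{aj}-\varphi_{a1}|(\sum_l\varphi_{al}^2)^{1/2}$. By the Cauchy–Schwarz inequality, the left side is at most a fixed multiple of $\sum_{a,j}\int(\varphi_{aj}-\varphi_{a1})^2$, and hence of $\int\|\nabla\varphi\|^2$.

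Let $\varphi$ equal $1$ within radius $R$, vanish beyond radius $R^2$, and be linear in the logarithm of the radius in between. In dimensions $1$ and $2$, we have $\int\|\nabla\varphi\|^2\to0$ as $R\to\infty$. Fatou's lemma gives $g_a=0$ almost everywhere. ∎

### E. Proof of Lemma 5

In this appendix, $\varepsilon$ denotes the vector indexed by $\mathcal N_0$, which has at most nine entries. Put

$$x=S\eta,\quad M^2=\|\varepsilon\|^2+\|\zeta\|^2,\quad\bar D=\Lambda+M^2,\quad v_j^2=M^2-\varepsilon_j^2,$$

$$\phi(t)=\frac{t^4}{\Lambda+t^2},\qquad\phi_0(t)=\frac{\Lambda t^4}{(\Lambda+t^2)^2},\qquad\mathcal E=E\left[\frac{t^2v^2}{\bar D}\right].$$

Then $s=x+S\varepsilon$ and $r=\zeta+\sum_{i\in\mathcal N}\varepsilon_iW_i$. From $\|r\|\le CM$, $\|r\|^2\le D$ and $\bar D\le2D+CM^2$, we have

$$\|r\|^2/D\le CM^2/\bar D. \tag{E.1}$$

We also use the following elementary bound, valid for each $\tau>0$:

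$$\phi(t)\le(1+\tau^{-2})\,t^2v^2/\bar D\quad\text{whenever }v\ge\tau|t|. \tag{E.2}$$

**Step 1. Reduction to a single nonzero error.** Call a function $\Phi(\varepsilon,\zeta)$ *regular with constant $B$* if

$$|\Phi(\varepsilon,\zeta)|\le\frac{B\|\varepsilon\|^2M^2}{\bar D},\qquad|\Phi(\varepsilon,\zeta)-\Phi(\varepsilon_je_j,0)|\le\frac{Bv_jM^3}{\bar D}\quad(j\in\mathcal N_0).$$

Put $\Gamma(t)=\sum_j\Phi(te_j,0)$. We claim that, for every $\theta>0$,

$$E[\Phi]\ge E[\Gamma(t)-\theta\phi(t)]-C_{B,\theta}\,\mathcal E. \tag{E.3}$$

For $\tau<1$, the events $\mathcal A_j=\{v_j<\tau|\varepsilon_j|\}$ are disjoint. On $\mathcal A_j$, the second regularity bound gives $\Phi\ge\Phi(\varepsilon_je_j,0)-CB\tau\phi(\varepsilon_j)$. Outside their union, the first gives $|\Phi|\le B(1+\tau^{-2})\sum_j\varepsilon_j^2v_j^2/\bar D$. By exchangeability,

$$\sum_jE[\Phi(\varepsilon_je_j,0);\mathcal A_j]=E[\Gamma(t);\mathcal A_1].$$

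Since $|\Gamma|\le9B\phi$, (E.2) removes the restriction to $\mathcal A_1$ at the cost of a multiple of $\mathcal E$. Choosing $\tau$ small proves (E.3).

**Step 2. Two classes of regular functions.** In this step, the constants depend only on the bounds assumed for the ingredients.

(i) Let $h=\chi(r)/D$, where $\chi$ is a cubic form, and let $b$ be a constant vector. By homogeneity, the gradient of $h$ with respect to $(\varepsilon,\zeta)$ has norm at most $C\|r\|^2/D$. By (E.1), $h$ is therefore Lipschitz with constant $CM^2/\bar D$ on the ball of radius $M$. It follows that

$$\Phi=\sum_{i\in\mathcal N}b_i(\varepsilon_i-\varepsilon_0)\{h(\varepsilon,\zeta)-h(0,\zeta)\}$$

is regular. The subtracted term has expectation zero and vanishes when $\zeta=0$.

(ii) Suppose that $\|W_j\|\ge1/32$ for $j\in\mathcal N$. Let $F$ and $Q$ satisfy

$$|F|\le C\|r\|^2/D,\quad\|\nabla F\|\le C\|r\|/D,\quad|Q|\le C\|\varepsilon_{\mathcal N}\|\|\varepsilon\|,\quad\|\nabla Q\|\le C\|\varepsilon\|,$$

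where the bound on $\nabla F$ is required only when $D>0$. Then $\Phi=FQ$ is regular.

Indeed, (E.1) gives the first regularity bound, and also the second for $j=0$. Now let $j\in\mathcal N$, and take $c$ small. If $v_j\ge c|\varepsilon_j|$, the second bound follows from the first. If $v_j<c|\varepsilon_j|$, then $\|r\|\ge cM$, and hence $D\ge c\bar D$, on the segment from $(\varepsilon_je_j,0)$ to $(\varepsilon,\zeta)$. On that segment $\|\nabla\Phi\|\le CM^3/\bar D$, which gives the second bound.

**Step 3. Type IV.** The support of $f$ is a nonempty proper subset of that of $w$. Hence $f\notin\mathcal R$, and $a'f=\|a\|^2>0$. Up to relabeling, there are only finitely many possibilities for $a$, so $c\le\|a\|\le C$.

The cubic form $\chi(r)=r_1(r_1^2-r_2^2)$ satisfies $\chi(W_i)=f_i$, and $\|W_i\|=1$ whenever $f_i\ne0$. Thus Step 2 (i) applies with $\Gamma=\|a\|^2\phi$. By (E.3), the left side of (3.3) is at least

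$$cE[\phi(t)]-C\mathcal E. \tag{E.4}$$

This implies (3.3), because $z^2\le\Lambda$.

**Step 4. Type III.** Put $u=P_1\varepsilon$ and $F=\|r\|^2/D$. Since $\gamma_1$ is a contrast, the integrand on the left side of (3.3) is $F(\|u\|^2+10x'u)$. By Lemma 3 (1), we may subtract $10x'u\|r\|^2/\bar D$ without changing the expectation. This leaves $FQ$, where

$$Q=\|u\|^2+10x'u\,(\bar D-D)/\bar D.$$

We have $|\bar D-D|\le C\|\varepsilon\|\bar D^{1/2}$ and $\|\nabla(D/\bar D)\|\le C\bar D^{-1/2}$. Hence Step 2 (ii) applies.

Write $p_i=(P_1)_{ii}$ and $D_*=\Lambda+t^2$. At $(te_i,0)$, the value of $D$ is $D_i=D_*+tx_i/5+t^2p_i/100$, which lies in $[0.89D_*,1.11D_*]$. Since $|tx_i|\le D_*/2$, $\sum_ip_i\ge3$ and $\|x\|^2\le D_*$, we obtain

$$\Gamma(t)=\sum_{i\in\mathcal N}\frac{t^4}{D_i}\left\{p_i\left(1-\frac{tx_i}{10D_*}\right)-\frac{2x_i^2}{D_*}\right\}\ge\left(\frac{2.85}{1.11}-\frac2{0.89}\right)\phi(t)\ge0.3\,\phi(t).$$

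Thus (E.4) holds again.

**Step 5. The term multiplied by $\kappa$.** Apply Step 2 (i) to $(r^3/D)(e_1-e_3/w_3)$. The resulting function $\Phi_0$ has

$$\Gamma_0(t)=t^2\left\{\frac{t^2}{\Lambda+t^2}-\frac{w_3^2t^2}{z^2+(x+w_3t)^2+w_3^2t^2}\right\}.$$

If $\Lambda\le\min(1,w_3^2)t^2/16$, then $\Gamma_0\ge(16/17-16/25)t^2\ge\phi/4$.

Otherwise, we use $\Gamma_0\ge-2w_3^2t^4/\Lambda$. In this case both $t^4/\Lambda$ and $\phi$ are at most a multiple of $\phi_0$ that depends only on $w_3$. Consequently, (E.3) gives

$$E[\Phi_0]\ge E[\phi(t)/8-B_0\phi_0(t)]-B_0\mathcal E, \tag{E.5}$$

where $B_0$ depends only on $w_3$. In Type II, $B_0$ can be taken to be absolute.

**Step 6. Type II.** Put $h(r)=r^3/D$ and $b=w_2$. The function $\Gamma$ for the first term of $\gamma_1$ is

$$\Gamma_1(t)=\frac{t^2}{1-b}\left(\frac{t^2}{\Lambda+t^2}-\frac{b^2t^2}{\Lambda+b^2t^2}\right)=\frac{(1+b)\Lambda t^4}{(\Lambda+t^2)(\Lambda+b^2t^2)}\ge\frac{\phi_0(t)}3.$$

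When $b\le2/3$, Step 2 (i) applies with an absolute constant. When $b>2/3$, write

$$\frac{e_1-e_2/b}{1-b}=\frac{e_1-e_2}{1-b}-\frac{e_2}b.$$

The last vector is again covered by Step 2 (i). From the contribution $(\varepsilon_1-\varepsilon_2)h(r)/(1-b)$ of the other vector, subtract

$$(\varepsilon_1-\varepsilon_2)\,h\big(r+(1-b)\varepsilon_2\big)/(1-b).$$

This expression is antisymmetric in $\varepsilon_1$ and $\varepsilon_2$, because $s$ involves neither. Subtracting it changes neither the expectation nor $\Gamma_1$. What remains is

$$\varepsilon_2(\varepsilon_2-\varepsilon_1)\int_0^1h'\big(r+\tau(1-b)\varepsilon_2\big)\,d\tau.$$

This is an average of functions covered by Step 2 (ii), with $w_2$ replaced by numbers in $[b,1]$. Hence it is regular with an absolute constant, uniformly as $b\uparrow1$.

Take $\kappa=1/(3B_0)$. Adding $\kappa$ times (E.5) to (E.3), with $\theta=\kappa/16$, proves (E.4).

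**Step 7. Type I.** Put $\ell^2=z^2+s^2$ and $\zeta_1=\zeta+w_3\varepsilon_3$. Neither depends on $\varepsilon_0,\varepsilon_1,\varepsilon_2$. The derivative of $r\{1-(1-r^2/D)^{1/4}\}$ with respect to $r$ is $1-K(r)$, where

$$K(r)=\{1+r^2/(2\ell^2)\}(1+r^2/\ell^2)^{-5/4}.$$

If $\ell=0$, we set $K=0$ and interpret the bounds below as limits. The function $K$ is even and decreasing in $|r|$, with primitive $r(1+r^2/\ell^2)^{-1/4}$. Comparing coefficients shows that $(1+u/2)^4(1+16u)\ge(1+u)^5$ for $u\ge0$. Hence $K(r)\ge(1+16r^2/\ell^2)^{-1/4}$.

Consider the first term of $\gamma_1$. In the contribution of $e_2$, exchange $\varepsilon_1$ and $\varepsilon_2$. Then symmetrize both contributions in $\varepsilon_0$ and $\varepsilon_1$. Their total expectation equals that of

$$\Phi_1=\tfrac12(\varepsilon_1-\varepsilon_0)^2(I_2-I_1),$$

where $I_1$ and $I_2$ are the averages of $K(u+w_2\varepsilon_2+\zeta_1)$ and $K(w_2u+\varepsilon_2+\zeta_1)$, respectively, over $u$ between $\varepsilon_0$ and $\varepsilon_1$.

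Among intervals of a given length, the centered one maximizes the average of $K$. Thus, with $R=\max(|\varepsilon_0|,|\varepsilon_1|)/32+|\varepsilon_2|+|\zeta_1|$,

$$I_1\le\{1+(\varepsilon_1-\varepsilon_0)^2/(4\ell^2)\}^{-1/4},\qquad I_2\ge(1+16R^2/\ell^2)^{-1/4}.$$

Use the events of Step 1 with $\tau=1/100$. On $\mathcal A_1$ we have $R\le|t|/20$ and $(\varepsilon_1-\varepsilon_0)^2/4\ge t^2/5$. By the mean value theorem,

$$I_2-I_1\ge\frac{t^2}{25\ell^2}\left(1+\frac{t^2}{\ell^2}\right)^{-5/4}\ge\frac{\ell t^2}{25(\ell^2+t^2)^{3/2}}.$$

Also, $\ell^2+t^2\le2(\Lambda+t^2)$ on $\mathcal A_1$. By symmetry, $\Phi_1\ge0$ on $\mathcal A_0$.

Everywhere, the argument for (E.1) gives

$$I_2-I_1\ge-16R^2/(\ell^2+16R^2)\ge-CM^2/\bar D.$$

Outside $\mathcal A_0\cup\mathcal A_1$, this implies $\Phi_1\ge-C(\varepsilon_0^2v_0^2+\varepsilon_1^2v_1^2)/\bar D$. Therefore

$$E[\Phi_1]\ge cE[\ell t^4(\Lambda+t^2)^{-3/2};\mathcal A_1]-C\mathcal E.$$

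Notice that $\ell\ge z$ and $\ell\ge\sqrt\Lambda-v$. If $v\le\sqrt\Lambda/2$, then $\ell t^4(\Lambda+t^2)^{-3/2}\ge\phi_0/2$. If $v>\sqrt\Lambda/2$, then $\phi_0\le\min(t^2,\Lambda)\le Ct^2v^2/\bar D$. Together with (E.2), these observations give

$$E[\Phi_1]\ge cE[zt^4(\Lambda+t^2)^{-3/2}+\phi_0(t)]-C\mathcal E.$$

Add $\kappa$ times (E.5), with $\kappa B_0=\min(c,1)$. This proves (3.3) with $c_X=\kappa/8$. ∎

### F. Proof of Theorem 2

Every term of $\gamma$ has norm at most $C_X\|r\|^2/\sqrt D\le C_X\|r\|$. In Type I, this uses $1-(1-u)^{1/4}\le u$ for $u\in[0,1]$. Thus $E\|\gamma\|^2<\infty$.

**Step 1. Conditioning.** For the purpose of the proof, introduce an independent error $\varepsilon_0$ with the same distribution as the others. Then

$$E[\varepsilon_{\mathcal I}'\gamma]=E\Big[\sum_{i\in\mathcal I}(\varepsilon_i-\varepsilon_0)\gamma_i\Big].$$

Condition on the unordered values of these $p=|\mathcal I|+1>m$ errors. Subtract a median from all of them and add it to every entry of $\eta$. This changes neither $y_{\mathcal I}$ nor the differences $\varepsilon_i-\varepsilon_0$, and $r=W'\varepsilon$ still holds.

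Until Step 4, $E$ denotes the resulting permutation expectation, to which Lemma 3 applies. We assume throughout that $p$ exceeds a sufficiently large absolute constant. If all the errors are equal, then $\gamma=0$. Otherwise, put

$$L=\|P_0\eta\|,\quad x=S\eta,\quad q=\|P_0\varepsilon\|^2,\quad\xi=\eta'P_0\varepsilon/L,\quad\Delta=L^2+\|x\|^2+\|\varepsilon\|^2.$$

Then $z^2=L^2+2L\xi+q$ and $1\le\rho\le Cp$.

Let $T$ and $T_{\mathcal G}$ be the sums of squares about the mean for all $p$ errors and for the errors in $\mathcal G$, respectively. In each set, at least a quarter of the entries are nonnegative and at least a quarter are nonpositive. It follows that

$$\|\varepsilon\|^2\le5T,\qquad\|\varepsilon_{\mathcal G}\|^2\le5T_{\mathcal G}. \tag{F.1}$$

**Step 2. The shrinkage term.** Let $\Pi$ be the orthogonal projection onto the contrasts in $\mathbb R^p$ that are orthogonal to the range of $P_0$. Its rank is at most $11$, and $T=q+\|\Pi\varepsilon\|^2$. Define

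$$\omega^2=\xi^2+\|\Pi\varepsilon\|^2+\|\varepsilon_{\mathcal N}\|^2.$$

The columns of $W$ lie in the range of $\Pi$, so $\|r\|\le\sqrt\rho\,\omega$. Apply Lemma 3 (3) to the contrasts in $\omega^2$. For each coordinate $j\in\mathcal N$, apply Lemma 3 (2) to $r-\varepsilon_jW_j$. We obtain $E[\omega^4]\le C\alpha_4$ and $E[\omega^2\|r\|^2]\le C(\rho\alpha_{22}+\alpha_4)$. Hence

$$E[\|r\|\omega^3]\le C(\rho\alpha_{22}+\alpha_4). \tag{F.2}$$

Since $P_0W=0$, Lemma 3 (3) also gives

$$E[q\|r\|^2]=\lambda_{22}\rho\,\mathrm{tr}(P_0)+\lambda_4\sum_i(P_0)_{ii}\|W_i\|^2\ge\lambda_{22}\rho\{\mathrm{tr}(P_0)-4\}\ge cp\rho\alpha_{22}. \tag{F.3}$$

Let $D_0$ be the denominator in (3.1), and let $\Delta_0=L^2+\|x\|^2+T$, which is constant under permutations. Expanding $D_0$ and using (F.1), we have

$$\Delta/5\le\Delta_0\le\Delta,\qquad D_0\le C\Delta,\qquad|D_0-\Delta_0|\le C\omega\sqrt\Delta.$$

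We claim that, for every permutation,

$$\varepsilon'\gamma_0=\frac{(q+L\xi)\|r\|^2}{D_0}\ge\frac{L\xi\|r\|^2}{\Delta_0}+\frac{cq\|r\|^2}\Delta-\frac{CL\sqrt\rho\,\|r\|\omega^3}{\Delta^{3/2}}. \tag{F.4}$$

If $D_0\ge\Delta_0/2$, this follows from

$$L|\xi|\|r\|^2|D_0^{-1}-\Delta_0^{-1}|\le CL\omega^2\|r\|^2/\Delta^{3/2}$$

and $\|r\|\le\sqrt\rho\,\omega$.

If $D_0<\Delta_0/2$, then $\omega\ge c\sqrt\Delta$. Notice that

$$q+L\xi\ge z^2-Lz,\qquad z^2\ge q-2L\sqrt\Delta,\qquad z\|r\|/D_0\le\sqrt\rho/2,\qquad\|r\|\le\sqrt{\rho\Delta}.$$

These imply $\varepsilon'\gamma_0\ge cq\|r\|^2/\Delta-CL\sqrt\rho\|r\|$ and $L|\xi|\|r\|^2/\Delta_0\le CL\sqrt\rho\|r\|$. Thus (F.4) holds in this case too.

By the definition of $P_0$ and Lemma 3 (1), $E[\xi\|r\|^2]=0$. Combining (F.2)–(F.4) yields

$$E[\varepsilon'\gamma_0]\ge\frac{cp\rho\alpha_{22}}\Delta-\frac{C\sqrt p\,L(\rho\alpha_{22}+\alpha_4)}{\Delta^{3/2}}. \tag{F.5}$$

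**Step 3. The correction.** Put $\omega_1^2=\xi^2+T_{\mathcal G}-q$. This is a sum of at most three terms $(f'\varepsilon)^2$, where each $f$ is a unit contrast supported on $\mathcal G$. We have

$$z^2\ge L^2/2+T_{\mathcal G}-2\omega_1^2,\qquad E[\omega_1^2\mid\varepsilon_{\mathcal N_0}]\le3T_{\mathcal G}/(|\mathcal G|-1). \tag{F.6}$$

By Markov's inequality, $z^2\ge L^2/2$ with conditional probability at least $1/2$. Hence $E[zt^4]\ge cL\alpha_4$, where $t=\varepsilon_1$. Moreover, $\Lambda+t^2\le2\Delta$.

Next, (F.1) and (F.6) imply $\Lambda+t^2+v^2+2\omega_1^2\ge\Delta/5$. Therefore

$$\frac{v^2}{\Lambda+t^2+v^2}\le\frac{v^2+2\omega_1^2}{\Lambda+t^2+v^2+2\omega_1^2}\le\frac{5(v^2+2\omega_1^2)}\Delta.$$

The linear forms in $v^2$ and $\omega_1^2$ do not involve $\varepsilon_1$. Also, $\sum_{i\in\mathcal G}W_i=-\sum_{i\in\mathcal N}W_i$ has bounded norm. Lemma 3 (2) therefore gives $E[t^2(v^2+2\omega_1^2)]\le C\rho\alpha_{22}$.

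Applying Lemma 5 conditionally on $\varepsilon_{\mathcal G}$, and then averaging, we obtain

$$E\Big[\sum_{i\in\mathcal N}(\varepsilon_i-\varepsilon_0)\gamma_{1i}\Big]\ge\frac{cL\alpha_4}{\Delta^{3/2}}+\frac{c_X\alpha_4}\Delta-\frac{C\rho\alpha_{22}}\Delta. \tag{F.7}$$

**Step 4. Combination.** Put $J=(p-1)^{3/4}$. Since $\gamma_0$ is a contrast and $L\le\sqrt\Delta$, (F.5) and (F.7) give

$$E\Big[\sum_{i\in\mathcal I}(\varepsilon_i-\varepsilon_0)\gamma_i\Big]\ge(cp-C\sqrt p-CJ)\frac{\rho\alpha_{22}}\Delta+(cJ-C\sqrt p)\frac{L\alpha_4}{\Delta^{3/2}}+\frac{c_XJ\alpha_4}\Delta.$$

The two expressions in parentheses are positive once $p$ exceeds an absolute constant. This determines $m_0$.

The argument for (E.1) gives $\|r\|^2/D\le C_X\|\varepsilon\|^2/\Delta$. Hence

$$\|\gamma\|^2\le C_X\|r\|^4/D\le C_X\|\varepsilon\|^4/\Delta\le C_X\alpha_4/\Delta.$$

Finally, average over the unordered errors. They are not all equal with positive probability, and on that event $\alpha_4>0$. This proves (2.1), and Lemma 1 completes the proof. ∎

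### G. Proof of Theorem 1

Part (1) follows from Theorem 2. A predictor equal to OLS almost everywhere has the same MSE as OLS under normal errors, so the final assertion follows from parts (1) and (2).

It remains to prove part (2). We isolate samples according to the order of their probabilities, in the spirit of stepwise Bayes arguments (e.g., Meeden *et al.*, 1985).

Put $g(y)=A(\tilde y-Hy)/\lambda_{\max}(A)$. The hypothesis implies $E[\|g\|^2+2\varepsilon'g]\le0$. Since $1_n\in\mathcal V$, it follows that, for every finitely supported distribution with mean $\theta$,

$$E[\|g(\eta+\varepsilon)\|^2+2(\varepsilon-\theta1_n)'g(\eta+\varepsilon)]\le0\qquad(\eta\in\mathcal V). \tag{G.1}$$

Letting a two-point distribution tend to the point mass at zero shows that $g=0$ on $\mathcal V$. This settles the case $\mathcal R=\{0\}$.

In the other cases, call the supports of the spanning pairs, or of the quadruple, *blocks*. Let $\mathcal K$ be their union. Call $a\in\mathcal R$ *active* if $g_a(\eta)=g(\eta+a)$ does not vanish almost everywhere on $\mathcal V$. The zero vector is not active. By Fubini's theorem, it is enough to show that no vector is active.

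Suppose the contrary. Let $h\ge1$ be the least number of nonzero entries of a vector $f$ whose residual $(I_n-H)f$ is active. Any such vector with $h$ nonzero entries vanishes outside $\mathcal K$ and has at most one nonzero entry in each block. Otherwise, a sparser vector would have the same residual.

Let $t_1,\dots,t_l$ be the distinct nonzero entries of one such vector. Choose rationally independent numbers $b_1,\dots,b_l\in(1,1+1/n)$. For small $\tau>0$, give probability $\tau^{b_j}$ to $t_j$ and the remaining probability to $0$. An error vector containing $n_j$ copies of each $t_j$ then has probability asymptotic to $\tau^{\sum_jn_jb_j}$ as $\tau\to0$.

Among the error vectors with active residual, let $\mathcal F$ be the set of those with the smallest exponent. By the choice of the $b_j$, these vectors are rearrangements of one another and have exactly $h$ nonzero entries. For almost every $\eta$, vectors with inactive residual contribute nothing to (G.1). Dividing by the leading power of $\tau$ and letting $\tau\to0$, we obtain

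$$\sum_{f\in\mathcal F}\{\|g(\eta+f)\|^2+2f'g(\eta+f)\}\le0\quad\text{for almost every }\eta. \tag{G.2}$$

Let $\pi$ be a permutation that exchanges the positive and negative positions within each block, and put $f^*=-\pi f$. Then $f^*$ and $f$ have the same residual. The reflected error distribution therefore gives (G.2) for $\mathcal F^*=\{f^*:f\in\mathcal F\}$.

Let $u_0$ be constant on $\mathcal K$ and zero elsewhere, with its entries summing to the common value of $1_n'f$ for $f\in\mathcal F$. Then $u_0\in\mathcal V$. Replace $\eta$ by $\eta-u_0$ in (G.2), replace it by $\eta+u_0$ in the inequality for $\mathcal F^*$, and add. After grouping terms by their residual $a$, the sum has the form in Lemma 4, with

$$u=Hf,\qquad d=\begin{cases}Hf-u_0&(f\in\mathcal F),\\Hf+u_0&(f\in\mathcal F^*).\end{cases}$$

Every $d$ is a contrast in $\mathcal V$ supported on $\mathcal K$. These contrasts form a space of dimension $|\mathcal K|-\nu-1$. This dimension is $0$, $1$ or $2$ for one, two or three pairs, and is $2$ for the quadruple.

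It remains to check that the vectors $u$ with a common residual sum to zero. For pairs, $f+f^*\in\mathcal R$, so $Hf+Hf^*=0$. For a quadruple $w$, we have $h=1$. The vectors in $\mathcal F\cup\mathcal F^*$ with a common value $w'f=t$ are then exactly the four vectors $tw_ie_i$, $i\in\mathcal K$. Their sum is $tw\in\mathcal R$, which $H$ maps to zero.

Lemma 4 now shows that the residuals of the vectors in $\mathcal F$ are inactive. This is a contradiction. ∎

### H. Proof of Theorem 3

Define $g$ as in Appendix G, and write it as $g(Hy,\mathrm{RSS})$. As shown there, $g(\cdot,0)=0$.

Fix $t>0$. Give probability $\tau$ to each of $t$ and $-t$, and the remaining probability to $0$. The terms of first order in $\tau$ in (G.1) give

$$\sum_{i:H_{ii}<1}\ \sum_\pm\{\|g_i(\eta\pm tHe_i)\|^2\pm2t(He_i)'g_i(\eta\pm tHe_i)\}\le0,$$

where $g_i=g(\cdot,t^2(1-H_{ii}))$.

The vectors $He_i$ in this sum belong to $\mathcal V$ and are supported on $\{j:H_{jj}<1\}$. Such vectors form a space of dimension $n_*-\nu\le2$. By Lemma 4, $g_i=0$ almost everywhere. Since $t$ is arbitrary, $g(\cdot,u)=0$ almost everywhere for every $u>0$. Fubini's theorem completes the proof. ∎
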